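\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\ls}{\lessapprox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Descent Trains ResNet of Any Depth at a Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gradient descent on a depth-$L$ ResNet whose branches are scaled by $\tau$ and whose ReLU follows the skip connection. For $n$ inputs with separation $\delta$ and $d$ outputs, Zhang, Yu, Yi, Chen and Liu obtain global convergence when $\tau\le O(1/(\sqrt L\log m))$ and the width is $m\ge\tilde\Omega(dn^8L^7\delta^{-4})$. We prove that $m\ge\tilde\Omega(dn^4\delta^{-4})$ suffices. This condition does not involve $L$, even through a logarithm, so one width serves every depth and every target accuracy. The result covers the whole range $\tau=O(1/\sqrt L)$, with any constant. It also lowers the number of iterations from $\tilde O(n^2/\delta)$ to $\tilde O(n/\delta)$, which we show to be tight up to logarithms for these learning rates. The proof rests on spectral norm and Jacobian bounds that hold simultaneously for all weights near the initialization, with constants and failure probabilities free of the depth.
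\end{abstract}

\section{Introduction}

Skip connections make it possible to train networks whose depth far exceeds their width \cite{he}. This paper gives a convergence guarantee in that regime. We work with the block
\begin{equation}\label{eq:block}
h_l=\phi(h_{l-1}+\tau W_lh_{l-1}),
\end{equation}
in which the ReLU $\phi$ acts after the addition, as it does in \cite{he}.

Zhang, Yu, Yi, Chen and Liu \cite{zhang} identify $1/\sqrt L$ as the critical order of $\tau$ for this block. Their main theorem states that gradient descent reaches a global minimum in a number of steps independent of $L$. However, it asks for a width of order $L^7$, and its range of $\tau$ misses the recommended value $1/\sqrt L$ by a logarithm. This leaves the following question.

\begin{center}
``At $\tau=1/\sqrt L$, is there one width at which every depth can be trained?''
\end{center}

We show that there is. The two theorems concern the same model, algorithm and data, and compare as follows.\footnote{$\tilde O$ and $\tilde\Omega$ hide powers of $\log m$ and, in iteration counts, $\log(1/\varepsilon)$. They never hide a function of $L$.}

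\begin{center}
\begin{tabular}{lccc}
\toprule
& range of $\tau$ & width $m$ & iterations\\
\midrule
\cite[Theorem 5]{zhang} & $O(1/(\sqrt L\log m))$ & $\tilde\Omega(dn^8L^7\delta^{-4})$ & $\tilde O(n^2/\delta)$\\
Theorem \ref{thm:main} & $O(1/\sqrt L)$ & $\tilde\Omega(dn^4\delta^{-4})$ & $\tilde O(n/\delta)$\\
\bottomrule
\end{tabular}
\end{center}

The paper makes three contributions.
\begin{itemize}
\item We bound the forward and backward maps for all inputs and all weights in a ball of constant radius. In a ball of radius $\omega$, we show that the normalized Jacobian moves by $\tilde O(\omega^{1/3})$. Neither bound depends on $L$.
\item We deduce linear convergence of gradient descent to zero loss at a width independent of $L$.
\item We give a matching lower bound on the number of iterations.
\end{itemize}

The main obstacle is that trained activation patterns depend on all the initial weights, which rules out a layer-by-layer martingale argument. A union bound over the patterns costs too much when $m$ is fixed and $L\to\infty$. We instead view each coordinate of \eqref{eq:block} as a random walk reflected at zero. Such a walk is clipped only on a thin set of layers. We prove that the random matrix product is bounded for \emph{every} thin pattern. We then prove that a bounded product forces the actual pattern to be thinner still. Together the two statements bound the thinness by a constant.

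\subsection{Related works}

The closest work is \cite{zhang}, and we know of no later improvement of its convergence theorem for the block \eqref{eq:block} at the critical scale. It builds on Allen-Zhu, Li and Song \cite{als} and on Zou and Gu \cite{zougu}, whose widths are polynomial in $L$, as is that of Du et al.\ \cite{du}.

Milder dependence on depth is known when each branch has size $O(1/L)$. In that case the product of the layer norms is already bounded. Frei, Cao and Gu \cite{frei} treat classification at a width logarithmic in $L$. Gulcu \cite{gulcu}, Barboni, Peyr\'e and Vialard \cite{barboni}, and Marion et al.\ \cite{marion} obtain depth-free conditions for smooth blocks. Cont, Rossier and Xu \cite{cont} use the factor $L^{-1/2}$ at constant width, but assume a smooth activation, initial weights of size $O(1/L)$, nearly orthogonal inputs and a small initial loss. The works \cite{chaintron,zhanghayou} identify large-depth limits of the training dynamics for other residual architectures. For other architectures, smaller powers of $n$ than ours are also available \cite{nguyen,gulcu}.

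Several of our tools are borrowed. Controlling a product through its first two orders comes from Lyons' theory of rough paths \cite{lyons}, which Bayer, Friz and Tapia \cite{bayer} applied to residual networks. That theory alone cannot handle reflection, since reflected rough equations may have many solutions \cite{gassiat}. The exponent $1/3$ originates in the count of flipped activations in \cite{als}. The final descent argument follows Oymak and Soltanolkotabi \cite{oymak}. The order $\delta/\sqrt{\log n}$ for the least eigenvalue of the two-layer ReLU kernel is due to Song (2026); see \cite[Remark 4.7]{becchetti}.

\section{Preliminaries}\label{sec:model}

We use the network of \cite{zhang}, with $L\ge2$ and $\phi(\cdot)=\max\{0,\cdot\}$.
\begin{itemize}
\item The input $x\in\R^p$ is mapped to $h_0=\phi(Ax)\in\R^m$.
\item For $l\in[L-1]$, we set $g_l=(\Id+\tau W_l)h_{l-1}$ and $h_l=\phi(g_l)$.
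\item Finally $g_L=W_Lh_{L-1}$ and $h_L=\phi(g_L)$, and the output is $Bh_L\in\R^d$.
\item All initial entries are independent centered Gaussians. The variance is $2/m$ in $A$ and $W_L$, $1/m$ in $W_1,\dots,W_{L-1}$, and $1/d$ in $B$.
\end{itemize}
Only $W=(W_1,\dots,W_L)$ is trained. A superscript $0$ marks values at initialization, and a subscript $i$ marks values at the input $x_i$. We write $\|W\|_F^2=\sum_l\|W_l\|_F^2$ and $\Ball(\omega)=\{W:\|W-W^0\|_F\le\omega\}$. The $k$th coordinate of a vector $v$ is $v(k)$. Let $D_l$ be diagonal with entries $\mathbf 1\{g_l(k)\ge0\}$, and let
\begin{equation}\label{eq:Phi}
\Phi_{(s,t]}=D_t(\Id+\tau W_t)\cdots D_{s+1}(\Id+\tau W_{s+1}).
\end{equation}

Given data $\{(x_i,y_i^*)\}_{i=1}^n$, put $f_i(W)=Bh_{i,L}$ and $F(W)=\frac12\sum_i\|f_i(W)-y_i^*\|^2$. Let $\cJ_i(W)$ be the Jacobian of $f_i$ that back-propagation computes from the matrices $D_l$, and let $\|\cJ_i\|$ be its operator norm. Stacking over $i$ gives $f$, $y^*$ and $\cJ$. Gradient descent is
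\[
W^{t+1}=W^t-\eta\,\cJ(W^t)^T\big(f(W^t)-y^*\big).
\]

\paragraph{Conventions.} We fix an arbitrary $\beta\ge1$ and, except in Section \ref{sec:tau}, assume
\[
0<\tau\le\sqrt{\beta/L}.
\]
The positive constants $c$ and $C$ depend only on $\beta$ and may change between occurrences. We write $a\ls b$ for $a\le C(\log m)^\kappa b$ with an absolute constant $\kappa$. We take $m\ge C$ and $n,d\le m$. ``With high probability'' (w.h.p.) means with probability at least $1-e^{-c\log^2m}$, so polynomially many such events may be intersected.

\section{Forward and Backward Stability near the Initialization}

This section states the two estimates on which convergence rests. In both, the weights may depend on the initialization in any way.

\subsection{A spectral norm bound for all nearby weights}

\begin{theorem}\label{thm:spectral}
With probability at least $1-Ce^{-m}$, for all $W\in\Ball(1)$, all $h_0\in\R^m_{\ge0}$ and all $0\le s<t\le L-1$,
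\[
\|\Phi_{(s,t]}\|\le C .
\]
\end{theorem}

\begin{proof}[Proof Outline]
Call a pattern $K$-thin if, at every dyadic scale $2^{-j}$ with $j\ge K$, at most a fraction $2^{-j/20}$ of the pairs (coordinate, interval of layers) contain a clipping. Gaussian comparison bounds the linear and quadratic terms of \eqref{eq:Phi} over all $K$-thin patterns, and the higher terms follow by induction on the scale. These bounds show that the forward pass is locally close to independent random walks. Hence a $K$-thin pattern that the network realizes is in fact $C\log(2K)$-thin, and the least such $K$ is bounded. Appendix \ref{app:spectral} contains the full proof.
\end{proof}

Theorem 1 of \cite{zhang} concerns the initial weights and the training inputs. It requires $\tau^2L$ to be small relative to the norm bound, and its failure probability $3nL^2e^{-m}$ grows with $L$. Its extension in \cite[Lemma 3]{zhang} is derived for one fixed perturbation at a time. Our proofs use neither result.

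\subsection{The Jacobian is stable}

\begin{theorem}\label{thm:jacobian}
Let $x_1,\dots,x_n$ be unit vectors and let $\sqrt{d/m}\,\log m\le\omega\le1$. W.h.p., for all $i\in[n]$ and all $W\in\Ball(\omega)$,
\[
\|\cJ_i(W)\|\le C\sqrt{m/d},\qquad \|\cJ_i(W)-\cJ_i(W^0)\|\ls\omega^{1/3}\sqrt{m/d}.
\]
\end{theorem}

\begin{proof}[Proof Outline]
At large depth, a tiny perturbation can change which individual layers clip a coordinate, so we do not count flipped activations. The derivative of a coordinate depends on its most recent clipping, which occurs at the minimum of a random walk. We show that the location of this minimum is stable, and we sum the effect of its displacement over dyadic scales. Thinness makes all but $O(\log m)$ scales negligible. The details are in Appendix \ref{app:jacobian}.
\end{proof}

\subsection{A converse result for unbounded $\tau^2L$}\label{sec:tau}

The next observation sharpens \cite[Theorem 4]{zhang}. It shows that the expected initial loss stays bounded only in the range of $\tau$ that we cover.

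\begin{proposition}
For unit inputs and any $\tau>0$, we have $\E F(W^0)\ge\frac n2(1+\tau^2/2)^{L-1}$.
\end{proposition}

\begin{proof}
For $a\ge0$ and real $b$, checking the cases $|b|\le a$ and $|b|>a$ gives
\begin{equation}\label{eq:relu}
\phi(a+b)^2+\phi(a-b)^2\ge2a^2+b^2 .
\end{equation}
By the symmetry of $W_l^0$, it follows that $\E\|h_l\|^2\ge(1+\tau^2/2)\E\|h_{l-1}\|^2$ for $l\in[L-1]$. Also $\E\|h_0\|^2=1$ and $\E\|Bh_L-y_i^*\|^2\ge\E\|h_L\|^2=\E\|h_{L-1}\|^2$.
\end{proof}

\section{Global Convergence at a Depth-Independent Width}

We keep the data assumption of \cite{zhang}, and make explicit the bound on the targets that is implicit in its estimate of the initial loss.

\begin{assumption}\label{as:data}
We have $n\ge2$, and $\|x_i\|=1$, $x_i(p)=1/\sqrt2$ and $\|y_i^*\|\le\log m$ for all $i$. For some $\delta\in(0,1]$, we have $\|x_i-x_{i'}\|\ge\delta$ whenever $i\ne i'$.
\end{assumption}

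\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ with the following property. Let Assumption \ref{as:data} hold and let
\[
m\ge C\,d\,n^4\delta^{-4}\log^\kappa m .
\]
Take any depth $L\ge2$, any $0<\tau\le\sqrt{\beta/L}$ and any $0<\eta\le c\,d/(nm)$. With probability at least $1-e^{-c\log^2m}$, we have $F(W^0)\le Cn\log^2m$ and
\[
F(W^t)\le\Big(1-\frac{c\,\eta\, m\,\delta}{d\sqrt{\log n}}\Big)^tF(W^0)\qquad\text{for all }t\ge0,
\]
and the iterates converge to a point of zero loss. In particular, with $\eta=c\,d/(nm)$ the loss is at most $\varepsilon\in(0,1)$ after
\[
T=O\Big(\frac{n\sqrt{\log n}}{\delta}\,\log\frac{n\log^2m}{\varepsilon}\Big)
\]
iterations.
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}, which combines Theorem \ref{thm:jacobian} with the gradient lower bound of Appendix \ref{app:lower}.
\end{proof}

The depth is absent from the width, the learning rate, the iteration count and the failure probability. All layers are trained with the same learning rate, whose order is that of \cite{zhang}. The power of $\log m$ in the width is larger than in \cite{zhang}, and we have not optimized it.

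For these learning rates, the factor $n/\delta$ cannot be improved by more than logarithms.

\begin{theorem}\label{thm:lower}
In the setting of Theorem \ref{thm:main}, let $n$ be even and let $\|x_{2i}-x_{2i-1}\|=\delta$ for all $i\in[n/2]$. Let $y^*_{2i}=-y^*_{2i-1}=s_iu$, where $u$ is a fixed unit vector and the $s_i$ are independent uniform signs. W.h.p., every $t\ge1$ with $F(W^t)\le n/8$ satisfies $n/\delta\ls t$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\section{Conclusion}

Throughout the range $\tau=O(1/\sqrt L)$, the width needed to train the ResNet of \cite{zhang} by gradient descent can be chosen from the data alone. The reason is that ReLU clips each coordinate on a thin set of layers, and that this remains true for all weights near the initialization. We do not claim that the factor $n^4\delta^{-4}$ is optimal. Lowering it while keeping the width free of $L$ remains open.

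\appendix

\section{Useful Lemmas}

We use the Sudakov--Fernique, Hoeffding, Bernstein and Doob inequalities, Gaussian concentration, and the usual bounds on nets and Gaussian matrices without further comment; see for example \cite{vershynin}. The first lemma is a form of Chevet's inequality.

\begin{lemma}\label{lem:chevet}
Let $G_1,\dots,G_r\in\R^{m\times m}$ and $\xi_1,\dots,\xi_r\in\R^m$ have independent $\cN(0,1/m)$ entries. Let suprema range over a fixed set of sequences $(u_a,v_a)_{a\le r}$ with $\|u_a\|\le R_u$ and $\|v_a\|\le R_v$. Then $Z=\sup\sum_a\ip{u_a}{G_av_a}$ satisfies
\[
\E Z\le\sqrt2R_v\,\E\sup\sum_a\ip{u_a}{\xi_a}+\sqrt2R_u\,\E\sup\sum_a\ip{v_a}{\xi_a},
\]
and $\|Z-\E Z\|_{L^\nu}\le CR_uR_v\sqrt{r\nu/m}$ for $\nu\ge1$.
\end{lemma}

\begin{proof}
Apply Sudakov--Fernique with $\|uv^T-u'v'^T\|_F^2\le2R_v^2\|u-u'\|^2+2R_u^2\|v-v'\|^2$. The second claim holds because $Z$ is $R_uR_v\sqrt r$-Lipschitz in $(G_a)$.
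\end{proof}

\begin{lemma}\label{lem:rows}
Let $G\in\R^{r'\times r}$ have centered jointly Gaussian entries, with $r'\le m^C$ and $\operatorname{Var}(w^TGv)\le\sigma^2$ for all unit $w,v$. W.h.p., $\sum_{k\in S}(Gv)(k)^2\ls\sigma^2(|S|+r)$ for all $S\subseteq[r']$ and all unit $v$.
\end{lemma}

\begin{proof}
For each size $s$, take a union bound over at most $(r')^s$ sets and $9^{s+r}$ pairs of points of $1/4$-nets, at the threshold $C\sigma\sqrt{s+r}\,\log m$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $Z_0=0$. Given the past, let $Z_l-Z_{l-1}\sim\cN(0,\sigma_l^2\Id_r)$ with $\sigma_l$ predictable. Fix $T>0$, and let $Z^*(k)$ be the maximum of $|Z_l(k)|$ over those $l$ with $\sum_{a\le l}\sigma_a^2\le T$. Then $\Pp(Z^*(k)>x\sqrt T)\le2e^{-x^2/2}$, and $\|Z^*\|^2\le CrT$ with probability at least $1-e^{-r}$.
\end{lemma}

\begin{proof}
Filling in the steps with independent Brownian bridges represents $Z_l$ as an $r$-dimensional Brownian motion at time $\sum_{a\le l}\sigma_a^2$. The maxima of its coordinates on $[0,T]$ are independent and have the stated tail. Now apply Bernstein's inequality.
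\end{proof}

The last two lemmas concern the minima of a Gaussian random walk.

\begin{lemma}\label{lem:low}
Let $X_0,X_1,\dots$ have independent centered Gaussian steps, grouped into $R$ consecutive cells, each of total variance in $[1/R,C/R]$. Call a cell \emph{$x$-low} if it contains an $l$ with $X_l\le\min_{0\le a\le l}X_a+x$. The expected fraction of $x$-low cells is at most $C(x+\sqrt{\log(2R)/R})$.
\end{lemma}

\begin{proof}
Embed $X-X_0$ in a Brownian motion $\mathcal B$. Outside an event of probability $1/R$, its oscillation on every cell is at most $o=C\sqrt{\log(2R)/R}$. Then $\mathcal B_t-\min_{[0,t]}\mathcal B\le x+2o$ at the right end $t$ of any low cell. This difference has the law of $|\mathcal B_t|$, and $t\ge i/R$ for the $i$th cell. Average the resulting bounds $(x+2o)\sqrt{R/i}$ over $i$.
\end{proof}

\begin{lemma}\label{lem:argmin}
Let $l\le N=2^Q$. Let $Y_0=0$, and let $Y_1,\dots,Y_l$ be a fixed constant plus the partial sums of independent centered Gaussians with variances at least $1/N$. Let $\bar\rho$ be the minimizer of $Y$. For $x>0$, let
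\[
w=\max\{|a-\bar\rho|/N:\ Y_a\le Y_{\bar\rho}+x\}.
\]
Then $\E\sqrt w\le Cx\log^{3/2}(2+1/x)$.
\end{lemma}

\begin{proof}
Let $\xi$ be the vector of standardized steps. Fix $0\le j\le Q$ with $2^j\le x^{-2}$, and put $r=2^{Q-j}$. Split $\{0,\dots,l\}$ into at most $2^j+1$ cells $J$ of at most $r$ consecutive points. Let $E_J=\{\xi:\bar\rho\in J\}$ and $\chi_J(a)=\min\{1,\operatorname{dist}(a,J)/r\}$.

Adding $2x(\chi_J(a)-\chi_J(0))$ to each $Y_a$ translates $\xi$ by a vector $v_J$ with $\|v_J\|^2\le8x^22^j$. This translation maps $E_J$ into $E_J\cap\{Nw\le2r-2\}$. Moreover,
\[
\Pp(E_J+v_J)=\E\big[\mathbf 1_{E_J}e^{-\ip{v_J}{\xi}-\|v_J\|^2/2}\big]\ge\E\big[\mathbf 1_{E_J}\big(1-\ip{v_J}{\xi}-4x^22^j\big)\big].
\]
Summing over $J$ gives
\[
\Pp(Nw>2r-2)\le\E\max_J|\ip{v_J}{\xi}|+4x^22^j\le Cx2^{j/2}\sqrt{j+1}.
\]
If $w>0$, then $Nw\in(2r-2,4r-2]$ for some $r=2^{Q-j}$ with $0\le j\le Q$, and so $\sqrt w\le2^{1-j/2}$. Each $j$ with $2^j\le x^{-2}$ contributes at most $Cx\sqrt{j+1}$ to $\E\sqrt w$. The remaining $j$ together contribute at most $2x$.
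\end{proof}

\section{Spectral Norm Bound near the Initialization}\label{app:spectral}

\subsection{Notation}

Let $N=2^Q$ be the least power of two with $\tau^2N\ge\beta$. Then $N\ge L$ and $1\le\tau^2N\le2\beta$. From now on, the fully connected layer carries the subscript ``top'' in place of $L$. We append dummy residual blocks $L,\dots,N$ with fresh Gaussian weights. They are never perturbed and do not feed the output.

An \emph{interval} is a set of integers $I=(s,t]\subseteq(0,N]$. Its length is $|I|=(t-s)/N$, and we put $\psi(I)=\sqrt{|I|\log(e/|I|)}$. For $0\le j\le Q$, let $\cI_j$ be the set of $2^j$ dyadic intervals of length $2^{-j}$. Every interval is a disjoint union of dyadic ones, at most two from each level. For a path $z$ in $\R^m$, put
\[
z_I=z_t-z_s,\qquad \osc_I(z)^2=\sum_k\max_{s\le a,b\le t}|z_a(k)-z_b(k)|^2 .
\]
Write $U=W-W^0$ and $\|U\|_I^2=\sum_{l\in I}\|U_l\|_F^2$. By Cauchy--Schwarz,
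\begin{equation}\label{eq:U}
\sum_{l\in I}\tau\|U_l\|\le C\sqrt{|I|}\,\|U\|_I .
\end{equation}

A \emph{mask} is any sequence $D=(D_l)_{l\le N}$ of diagonal $0/1$ matrices. We write $D_I=\prod_{l\in I}D_l$, and say that $k$ is \emph{clipped} in $I$ if $(D_I)_{kk}=0$. Let $\pi_j(D)$ be the fraction of pairs $(k,J)\in[m]\times\cI_j$ with $k$ clipped in $J$. For an integer $K\ge1$, the mask is \emph{$K$-thin} if $\pi_j(D)\le2^{-j/20}$ for $K\le j\le Q$. Every mask is $(Q+1)$-thin.

For any mask $D$, define $\Phi$ by \eqref{eq:Phi}, and set
\[
M_l=\sum_{a\le l}\tau W_a^0,\qquad S^s_l=\sum_{s<a\le l}\tau W_a\Phi_{(s,a)},\qquad \Psi_{(s,t]}=\sum_{s<a\le t}\Phi_{(a,t]}D_a\tau W_a .
\]

The \emph{driving path} of a forward pass is $y_l=h_0+\sum_{a\le l}\tau W_ah_{a-1}$. Induction on $l$ gives the reflection formula
\begin{equation}\label{eq:reflect}
h_l(k)=y_l(k)-\min\{0,y_1(k),\dots,y_l(k)\}.
\end{equation}
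The pass clips $k$ at $l$ exactly when $y_l(k)<\min\{0,y_1(k),\dots,y_{l-1}(k)\}$.

Along a line segment in $(h_0,W)$, every pre-activation $g$ is continuous and piecewise polynomial. On each piece it has a constant strict sign or vanishes identically, and in both cases $\phi(g)'=\mathbf 1\{g\ge0\}g'$. We may therefore integrate back-propagated derivatives along any segment.

\subsection{The first two orders}

For $I=(s,t]$ and masks $E,D,E'$, let
\[
X^1_I=\sum_{a\in I}E_{[a,t]}\,\tau W_a\,E'_{(s,a)},\qquad
X^2_I=\sum_{a,b\in I,\ a<b}E_{[b,t]}\,\tau W_b\,D_{[a,b)}\,\tau W_a\,E'_{(s,a)} .
\]

\begin{lemma}\label{lem:orders}
With probability at least $1-Ce^{-m}$, the following holds for all $K\ge1$, all $I\in\cI_i$ with $0\le i\le Q$, all masks $E,E'$, all $K$-thin $D$, and all $W\in\Ball(1)$:
\[
\|X^1_I\|\le\mu_i,\qquad\|X_I^2\|\le\mu_i^2,\qquad\text{where }\mu_i=C\sqrt{(K+i)2^{-i}} .
\]
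\end{lemma}

\begin{proof}
First take $W=W^0$. Fix $K$ and $I$, and put $\nu=m(K+i)$. Let $\xi_a,\xi_a'$ be independent $\cN(0,\Id/m)$ vectors. Let $\Gamma$ be the value of $\osc_I$ on the walk with steps $\tau\xi_a$. Doob's inequality gives $\E\Gamma^2\le C|I|$.

\emph{First order.} Let $\mathcal X=\sup_{E,E'}\|X^1_I\|$. For each $k$, the indices $a$ with $(E_{[a,t]})_{kk}=1$ form an interval. Hence $\sum_a\tau\ip{E_{[a,t]}u}{\xi_a}\le\Gamma$ for unit $u$, and the same holds for $E'_{(s,a)}$. Lemma \ref{lem:chevet} yields
\begin{equation}\label{eq:first}
\|\mathcal X\|_{L^\nu}\le C\sqrt{|I|(K+i)} .
\end{equation}
The variable $\mathcal X$ also bounds $\|X^1_{(s',t']}\|$ for every subinterval $(s',t']$ of $I$. To see this, set $E_{s'}=0$ and $E'_{t'}=0$, and set $E_l=\Id$ for $l>t'$ and $E'_l=\Id$ for $l\le s'$.

\emph{Second order.} Write $W^0=(W'+W'')/\sqrt2$, where $W'$ and $W''$ are independent and have the law of $W^0$. Let $\tilde X$ be $X^2_I$ with $W'_b$ and $W''_a$ in place of $W_b$ and $W_a$. Since $a\ne b$, we have $\E[\tilde X\mid W^0]=X_I^2/2$. By Jensen's inequality, it suffices to bound the $L^\nu$ norm of
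\[
Z=\sup\|\tilde X\|=\sup\sum_b\tau\ip{E_{[b,t]}u}{W'_bv_b},\qquad v_b=\sum_{s<a<b}D_{[a,b)}\tau W''_aE'_{(s,a)}v .
\]
Here $u,v$ range over unit vectors and $D$ over $K$-thin masks. We have $\|v_b\|\le\mathcal X(W'')$. Lemma \ref{lem:chevet}, applied conditionally on $W''$, and \eqref{eq:first} give
\[
\|Z\|_{L^\nu}\le C|I|(K+i)+\sqrt2\,\|\E_\xi Z'\|_{L^\nu},\qquad Z'=\sup\sum_b\tau\ip{v_b}{\xi_b}.
\]
Exchanging the sums shows that $Z'=\sup\sum_a\tau\ip{u_a}{W_a''E'_{(s,a)}v}$, where $u_a=\sum_{a<b\le t}\tau D_{[a,b)}\xi_b$ has norm at most $\Gamma$. Apply Lemma \ref{lem:chevet} conditionally on $\xi$, and then Minkowski's inequality. This gives
\[
\|\E_\xi Z'\|_{L^\nu}\le C|I|\sqrt{K+i}+\sqrt2\,\E Z'',\qquad Z''=\sup_D\sum_{a,b\in I,\ a<b}\tau^2\ip{\xi_b}{D_{[a,b)}\xi'_a}.
\]

Thinness is used to bound $\E Z''$. Subtract the sum for $D\equiv\Id$, which has mean zero. For each pair $a<b$ there is a unique dyadic $J\subseteq I$ with $a$ in its left half and $b$ in its right half. For fixed $(k,J)$, the sum over these pairs factors into an increment of one scalar walk within the left half, times an increment of the other within the right half. It is thus bounded by the product $Y_{k,J}$ of the two oscillations, and $\E Y_{k,J}^2\le C(|J|/m)^2$.

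After the subtraction, only pairs with $k$ clipped in $J$ remain, and each contributes at most $2Y_{k,J}$. Among the $m2^{j-i}$ pairs of level $j$ inside $I$, these form a fraction at most $\theta_j$, where $\theta_j=1$ for $j<K$ and $\theta_j=\min\{1,2^{i-j/20}\}$ otherwise. Cauchy--Schwarz gives
\[
\E Z''\le C|I|\sum_{j\ge i}\sqrt{\theta_j}\le C|I|(K+i).
\]

By Markov's inequality, both claimed bounds hold for this $K$ and $I$ outside an event of probability $2e^{-2m(K+i)}$. Sum this over $K$, $i$ and the $2^i$ intervals of level $i$.

Finally, let $W=W^0+U$. The extra term in $X^1_I$ is bounded by \eqref{eq:U}. Each extra term in $X^2_I$ is bounded by \eqref{eq:U} times a first-order bound on subintervals of $I$. Enlarging $C$ absorbs them.
\end{proof}

\subsection{All orders}

To treat $\Phi$, $S$ and $\Psi$ together, take a further mask $E$ and consider
\[
\cT_I=\prod_{l\in I}\begin{pmatrix}\Id&0&0\\0&D_l&0\\0&0&E_l\end{pmatrix}\begin{pmatrix}\Id&0&0\\\tau W_l&\Id+\tau W_l&0\\0&\tau W_l&\Id\end{pmatrix},
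\]
with later layers on the left. Its $(2,2)$ block is $\Phi_I$, its $(2,1)$ block is $\Psi_I$, and its $(3,2)$ block is $\sum_{a\in I}E_{[a,t]}\tau W_a\Phi_{(s,a)}$.

Let $\cT_I^r$ be the part of degree $r$ in $W$. Then $\|\cT^0_I\|\le1$. The nonzero blocks of $\cT_I^1$ have the form $X^1_I$. Those of $\cT^2_I$ have the form $X_I^2$ with middle mask $D$. After enlarging the constant in $\mu_i$, Lemma \ref{lem:orders} gives $\|\cT_I^1\|\le\mu_i$ and $\|\cT_I^2\|\le\mu_i^2$. The sequence $\mu_i$ is nonincreasing. Let $i_0(K)$ be the least $i\ge12$ with $\mu_i\le1/100$, so that $i_0(K)\le C\log(2K)$.

\begin{lemma}\label{lem:product}
Assume the event of Lemma \ref{lem:orders}. Let $W\in\Ball(1)$, let $D$ be $K$-thin, and let $I=(s,t]\in\cI_i$ with $i\ge i_0(K)$. Then, for all $E$ and $v$,
\begin{gather}
\|\cT_I-\cT_I^0\|\le C\mu_i,\qquad\|\cT_I-\cT_I^0-\cT_I^1\|\le C\mu_i^2,\label{eq:T}\\
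\osc_I(S^sv)\le C\mu_i\|v\|,\label{eq:S1}\\
\osc_I(S^sv-Mv)\le C\big(\mu_i^2+\sqrt{|I|}\,\|U\|_I\big)\|v\|+C\mu_i\|(\Id-D_I)v\|.\label{eq:S2}
\end{gather}
\end{lemma}

\begin{proof}
Let $r_i=\max_{I\in\cI_i}\|\cT_I-\cT^0_I-\cT^1_I-\cT^2_I\|$, so that $r_Q=0$. Multiplying the two halves of an interval gives
\[
r_{i-1}\le2r_i(1+\mu_i+\mu_i^2)+r_i^2+2\mu_i^3+\mu_i^4 .
\]
Suppose that $i>i_0(K)$ and $r_i\le10\mu_i^3$. Then $r_{i-1}\le23\mu_i^3\le10\mu_{i-1}^3$, because $(\mu_{i-1}/\mu_i)^3\ge(24/13)^{3/2}>2.5$. This proves \eqref{eq:T} by induction.

Choose any $l_k\in[s,t]$ for each $k$, and let $E$ clip $k$ only at $l_k$. The $(3,2)$ block then maps $v$ to the vector with coordinates $(S^s_tv-S^s_{l_k}v)(k)$. Maximizing over $(l_k)$ gives \eqref{eq:S1}.

The linear part of that block maps $v$ to $\sum_aE_{[a,t]}\tau W_aD_{(s,a)}v$. With $v'=(\Id-D_I)v$, we have $D_{(s,a)}v=v-v'+D_{(s,a)}v'$. The two terms in $v'$ contribute at most $2\mu_i\|v'\|$. In the remaining term, replace $W$ by $W^0$ using \eqref{eq:U}. Maximizing over $(l_k)$ gives \eqref{eq:S2}.
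\end{proof}

\subsection{Activation patterns are thin}

\begin{lemma}\label{lem:thin}
There is a constant $K_0=K_0(\beta)$ such that, with probability at least $1-Ce^{-m}$, the mask of every forward pass with $h_0\ge0$ and $W\in\Ball(1)$ is $K_0$-thin.
\end{lemma}

\begin{proof}
For $j\le Q$, put $R=2^{\lfloor j/4\rfloor}$, $x=R^{-1/4}$ and $i=j-2\lfloor j/4\rfloor\ge j/2$. Each $I\in\cI_i$ consists of $R$ dyadic segments, and each segment consists of $R$ cells of level $j$.

Fix a unit vector $v$. Restrict each coordinate of $Mv$ to each segment, and divide it by $\sigma=\sqrt{\tau^2N|I|/(Rm)}$. The increments give $mR$ independent walks as in Lemma \ref{lem:low}. By that lemma and Hoeffding's inequality, the overall fraction of $x$-low cells is at most $CR^{-1/4}$, outside an event of probability $e^{-2m\sqrt R}$. Take a union bound over $I$ and over a $2^{-j}$-net of the sphere. The failure probability is at most $2^j(3\cdot2^j)^me^{-2m\sqrt R}\le e^{-mj}$ once $j$ exceeds an absolute constant $j_0$. Assume these events for all $j>j_0$, together with the event of Lemma \ref{lem:orders}. The rest of the proof is deterministic.

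Take a pass, and let $K$ be the least positive integer for which its mask is $K$-thin. Let $j>\max\{j_0,2i_0(K)\}$ and $I=(s,t]\in\cI_i$. If $h_s=0$, nothing is clipped in $I$, so assume that $h_s\neq0$. On $I$ we have $y-y_s=S^sh_s$. If $k$ is first clipped in $I$ at layer $l$, then $0\le h_s(k)<y_s(k)-y_l(k)$. Thus \eqref{eq:S1} gives $\|(\Id-D_I)h_s\|\le C\mu_i\|h_s\|$.

Let $v$ be the net point nearest to $h_s/\|h_s\|$. By \eqref{eq:S2}, and by Lemma \ref{lem:orders} for the net error,
\[
\osc_I\big(y/\|h_s\|-Mv\big)\le C\big(\mu_i^2+\sqrt{|I|}\,\|U\|_I\big).
\]
Hence the fraction of coordinates in which this error oscillates by more than $x\sigma$ is at most $CR^{3/2}(\mu_i^4/|I|+\|U\|_I^2)$. In every other coordinate, a cell that contains a clipping is $x$-low, because a clipping is a record minimum of $y$. Average over $I$ and use $\sum_I\|U\|_I^2\le1$ to get
\[
\pi_j(D)\le CR^{-1/4}+CR^{3/2}(K+j)^22^{-i}\le C(K+j)^22^{-j/16}.
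\]
The right side is at most $2^{-j/20}$ for all $j\ge C\log(2K)$. By the minimality of $K$, we obtain $K\le C\log(2K)$, and so $K\le K_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
Assume the events above and take $K=K_0$. Then $\mu_i$ is comparable to $\psi(I)$ for $I\in\cI_i$. If $i<i_0(K_0)$, then $\mu_i\ge c$, and $\cT_I$ is a product of at most $2^{i_0(K_0)}$ bounded factors of level $\min\{i_0(K_0),Q\}$. Therefore \eqref{eq:T}, and with it \eqref{eq:S1} and \eqref{eq:S2}, holds on \emph{every} dyadic interval, with $\psi(I)$ in place of $\mu_i$.

Split a general interval $I$ into dyadic intervals $I_r$, at most two per level. Then $\sum_r\psi(I_r)\le C\psi(I)$, and so $\|\cT_I-\cT_I^0\|\le\prod_r(1+C\psi(I_r))-1\le C\psi(I)$. Reading off the blocks, we obtain for every pass and every $I=(s,t]$
\begin{equation}\label{eq:all}
\|\Phi_I\|\le C,\qquad\|\Psi_I\|\le C\psi(I),\qquad\osc_I(S^sv)\le C\psi(I)\|v\| .
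\end{equation}
The first inequality is the theorem.
\end{proof}

Integrating along a segment shows that $h_0\mapsto h_l$ is $C$-Lipschitz on $\R^m_{\ge0}$ on the same event.

\section{Stability of the Jacobian}\label{app:jacobian}

From here on we assume the events of Appendix \ref{app:spectral}. We also assume the following bounds, which hold w.h.p.: $\|W^0_\tp\|\le C$, $\|B\|\le C\sqrt{m/d}$, and $\|Av\|\le2\|v\|$ whenever $v$ is an input or a difference of two inputs. In this appendix, a superscript $0$ refers to the pass of one fixed unit input $x$ through $W^0$.

\subsection{Independent reference walks}

We use a coupling in the style of propagation of chaos \cite{sznitman}. Write $W_l^0h^0_{l-1}=\|h^0_{l-1}\|\xi_l/\sqrt m$, where the $\xi_l$ are independent standard Gaussian vectors, independent of $A$. Define $\bar h_0=\bar y_0=h_0^0$ and
\[
\varsigma_l^2=\E\|\bar h_l\|^2,\qquad\bar y_l=\bar y_{l-1}+\tau\varsigma_{l-1}\xi_l/\sqrt m,\qquad\bar h_l=\phi(\bar h_{l-1}+\bar y_l-\bar y_{l-1}).
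\]
The coordinates of $\bar y$ are i.i.d., and $\varsigma_l$ does not depend on $x$. By \eqref{eq:relu} and $\phi(a)^2\le a^2$, we have $1\le\varsigma_l^2\le(1+\tau^2)^l\le e^{2\beta}$.

\begin{lemma}\label{lem:couple}
Let $\Delta_l^2=\sum_k\max_{a\le l}|y^0_a(k)-\bar y_a(k)|^2$. W.h.p., both $\Delta_N$ and $\big|\|h^0_{L-1}\|-\varsigma_{L-1}\big|$ are at most $C\log m/\sqrt m$.
\end{lemma}

\begin{proof}
By \eqref{eq:reflect}, the coordinates of $\sqrt m\,\bar h_l$ are i.i.d.\ with subgaussian norm at most $C$. So $b_l=\|\bar h_l\|-\varsigma_l$ satisfies $\|b_l\|_{L^\nu}\le C\sqrt{\nu/m}$, by concentration of the norm \cite[Theorem 3.1.1]{vershynin}. Minkowski's and Markov's inequalities with $\nu=\log^2m$ show that, w.h.p.,
\[
b_{L-1}^2+\tau^2\sum_{l<N}b_l^2\le C\log^2m/m .
\]

The martingale $\sqrt m(y^0-\bar y)$ has accumulated variance $T_l=\tau^2\sum_{a<l}(\|h_a^0\|-\varsigma_a)^2\le C$. Lemma \ref{lem:mart}, used at the $O(\log m)$ relevant values $T=2^j/m$, gives $\Delta_l^2\le C(T_l+1/m)$ for all $l$, w.h.p. By \eqref{eq:reflect}, we also have $\big|\|h^0_a\|-\varsigma_a\big|\le2\Delta_a+|b_a|$. Hence $\Delta_l^2\le C\tau^2\sum_{a<l}\Delta_a^2+C\log^2m/m$. Gr\"onwall's inequality proves both claims.
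\end{proof}

\subsection{Increments of the tangent and backward paths}

A \emph{packing} is a set $\cS$ of at most $m^{122}$ pairs $(k,J)$, with $k\in[m]$ and $J$ an interval, in which the intervals paired with the same $k$ are disjoint. For any set $\cS$ of such pairs, put
\[
\vol(\cS)=\frac1m\sum_{(k,J)\in\cS}|J|,\qquad z[\cS]=\sum_{(k,J)\in\cS}z_J(k)^2 .
\]
Let $j_1=\lceil120\log_2m\rceil$ and $j_2=\lceil130\log_2m\rceil$. Levels above $Q$ are always ignored.

\begin{lemma}\label{lem:pack}
Let $z$ be a path with $\|z_J\|\le C\psi(J)$ for all intervals $J$.
\begin{enumerate}
\item[(a)] Every packing satisfies $z[\cS]\ls1$.
\item[(b)] Let $b$ be a nonnegative nondecreasing function. Suppose that $z[\cS]\ls\vol(\cS)+b(2^{-j})$ for all $j\le j_2$ and all $\cS\subseteq[m]\times\cI_j$. Then every packing with lengths at most $\ell$ satisfies $z[\cS]\ls\vol(\cS)+b(\ell)+1/m$.
\end{enumerate}
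\end{lemma}

\begin{proof}
Split each interval of the packing into dyadic pieces of levels at most $j_2$, at most two per level, and at most two leftover pieces of length at most $2^{-j_2}$. Cauchy--Schwarz costs a factor $2j_2+4$. The leftover pieces contribute at most $Cm^{122}j_22^{-j_2}\le1/m$.

The pieces of level $j$ form a subset of $[m]\times\cI_j$. It has volume at most $\vol(\cS)$, and it is empty if $2^{-j}>\ell$. This gives (b). Part (a) follows from $\sum_{J\in\cI_j}\|z_J\|^2\le C(j+1)$.
\end{proof}

Now take any pass with $h_0\ge0$, $\|h_0\|\le C$ and $W\in\Ball(1)$, and any direction $V$ with $\|V\|_F\le1$. The derivatives $\dot h$ of $h$ and $z$ of $y$ in the direction $V$ satisfy $\dot h_0=z_0=0$ and
\[
z_l-z_{l-1}=\tau W_l\dot h_{l-1}+\tau V_lh_{l-1},\qquad\dot h_l=D_l(\dot h_{l-1}+z_l-z_{l-1}).
\]
Let $\rho_k(l)$ be the last layer up to $l$ at which $k$ is clipped, or $0$ if there is none. Then
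\begin{equation}\label{eq:rho}
\dot h_l(k)=z_l(k)-z_{\rho_k(l)}(k).
\end{equation}

\begin{lemma}\label{lem:tangent}
W.h.p., the following holds for all such passes and directions. We have $\|\dot h_l\|\le C$ for all $l$, and $\osc_I(z)\le C\psi(I)$ for all $I$. Every packing with lengths at most $\ell$ satisfies
\[
z[\cS]\ls\vol(\cS)+\sqrt\ell+1/m .
\]
\end{lemma}

\begin{proof}
Put $v_b=\tau V_bh_{b-1}$, so that $\sum_{b\in I}\|v_b\|\le C\sqrt{|I|}\,\|V\|_I$. For $l\ge s$, solving the recursion gives
\begin{equation}\label{eq:duhamel}
\dot h_l=\Phi_{(s,l]}\dot h_s+\sum_{s<b\le l}\Phi_{(b,l]}D_bv_b,\qquad z_l-z_s=S^s_l\dot h_s+\sum_{s<b\le l}(v_b+S_l^bD_bv_b).
\end{equation}
The first two claims now follow from \eqref{eq:all}.

Fix $j\le j_2$ and let $i=\lfloor j/2\rfloor$. For $I=(s,t]\in\cI_i$, put $o_I=\osc_I(z)+\|(\Id-D_I)\dot h_s\|$. As $I$ ranges over $\cI_i$ and $k$ over the coordinates clipped in $I$, the pairs $(k,(\rho_k(s),s])$ form a packing. Indeed, if $k$ is clipped in $I$, then $\rho_k(s')>s$ at the left end $s'$ of every later interval. By \eqref{eq:rho} and Lemma \ref{lem:pack}(a), we get $\sum_Io_I^2\ls1$.

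Let $J=(s',t']\in\cI_j$ lie in $I$. By \eqref{eq:rho}, $\|\dot h_{s'}-\dot h_s\|\le o_I$, and therefore $\|(\Id-D_J)\dot h_{s'}\|\le2o_I$. Use \eqref{eq:duhamel} and \eqref{eq:S2} on $J$, together with $\|M_J\|\le C\psi(J)$. This gives
\[
\|z_J-M_J\dot h_s\|\ls|J|+\sqrt{|J|}\,\big(\|U\|_J+\|V\|_J+o_I\big).
\]
The squares of these errors, summed over all $J\in\cI_j$, are $\ls2^{-j}+2^{-i}\ls2^{-j/2}$.

For each $I$, stack the matrices $M_J$ with $J\subseteq I$. The entries are independent with variance at most $C2^{-j}/m$. Lemma \ref{lem:rows} applies to this matrix and to every vector $\dot h_s$. Summing over $I$, for every $\cS\subseteq[m]\times\cI_j$ the main terms contribute $\ls2^{-j}(|\cS|+2^im)/m$. Hence $z[\cS]\ls\vol(\cS)+2^{-j/2}$, and Lemma \ref{lem:pack}(b) finishes the proof.
\end{proof}

Next we describe the backward pass at initialization. For a unit vector $u\in\R^d$, put
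\[
\gamma_{L-1}=\sqrt{d/m}\,(BD^0_\tp W^0_\tp)^Tu,\qquad q_l=D_l^0(\Phi^0_{(l,L-1]})^T\gamma_{L-1}\quad(l\le L-1),
\]
and $\gamma_l=\tau(W_{l+1}^0)^Tq_{l+1}$ for $1\le l\le L-2$. Then $\|q_l\|\le C$ and $q_l=D^0_l(q_{l+1}+\gamma_l)$, with $q_L=0$. Consequently,
\begin{equation}\label{eq:q}
q_a=\sum_{l=a}^{L-1}D^0_{[a,l]}\gamma_l .
\end{equation}
Let $\zeta$ be the path with increments $\gamma_1,\dots,\gamma_{L-2}$, followed by zeros.

\begin{lemma}\label{lem:back}
W.h.p., for all unit $u$, all intervals $J$, all packings $\cS$ and all $\Omega\subseteq[m]$,
\[
\|\zeta_J\|\le C\psi(J),\qquad\zeta[\cS]\ls\vol(\cS)+\frac dm,\qquad\sum_{k\in\Omega}\gamma_{L-1}(k)^2\ls\frac{|\Omega|+d}m .
\]
\end{lemma}

\begin{proof}
For $J=(s,t]$ with $t\le L-2$, we have $\zeta_J=(\Phi^0_{(t+1,L-1]}\Psi^0_{(s+1,t+1]})^T\gamma_{L-1}$. So for every $J$ we can write $\zeta_J=\sqrt{d/m}\,G_JB^Tu$, where $G_J$ is independent of $B$ and $\|G_J\|\le C\psi(J)$ by \eqref{eq:all}. This gives the first bound.

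Condition on everything except $B$, and apply Lemma \ref{lem:rows} with $\sigma^2=C\psi(J)^2/m$. We get $\sum_{k\in\Omega}\zeta_J(k)^2\ls|J|(|\Omega|+d)/m$ for all dyadic $J$ of level at most $j_2$. Sum over $J\in\cI_j$ and use Lemma \ref{lem:pack}(b) to obtain the second bound. The third is Lemma \ref{lem:rows} with $\sigma^2=C/m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:jacobian}}

We prove a statement in which the input may move as well. Theorem \ref{thm:lower} will need this.

\begin{proposition}\label{prop:close}
Fix $\epsilon\in[(d\log^2m/m)^{1/3},1]$. W.h.p., we have $\|\cJ-\cJ^0\|\ls\sqrt{\epsilon m/d}$ for the Jacobian $\cJ$ of every pass, with any input and weights, that satisfies the following two conditions.
\begin{enumerate}
\item[(i)] $W\in\Ball(\epsilon)$, and $\|h_l-h_l^0\|\le C\epsilon$ for $0\le l<L$.
\item[(ii)] For all but $C\epsilon m$ coordinates $k$, both $\max_{l<L}|y_l(k)-y^0_l(k)|$ and $|g_\tp(k)-g^0_\tp(k)|$ are at most $\epsilon/\sqrt m$.
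\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: events at initialization.} Assume the events of Lemmas \ref{lem:couple}, \ref{lem:tangent} and \ref{lem:back}. Let $w_{k,l}$ be the quantity $w$ of Lemma \ref{lem:argmin}, with tolerance $4\epsilon$, for the sequence $\sqrt m\,(0,\bar y_1(k),\dots,\bar y_l(k))$. Note that $m\epsilon^2\ge m^{1/3}$. Lemmas \ref{lem:low} and \ref{lem:argmin}, with Hoeffding's inequality over $k$, show that w.h.p.
\begin{gather}
\frac1m\sum_k\Big(\sqrt{w_{k,L-1}}+\frac1N\sum_{l=1}^{L-1}\sqrt{w_{k,l}}\Big)\ls\epsilon,\label{eq:w}\\
\#\{(k,J)\in[m]\times\cI_j:\ J\text{ is $4\epsilon$-low for }\sqrt m\,\bar y(k)\}\ls m2^j(\epsilon+2^{-j/2})\quad(j\le j_1).\label{eq:lowcount}
\end{gather}
Since $\|h^0_{L-1}\|\ge1/2$, w.h.p.\ at most $C\epsilon m$ coordinates have $|g^0_\tp(k)|\le\epsilon/\sqrt m$. None of these events involves the perturbed pass.

Call $k$ \emph{good} if both $y(k)$ and $y^0(k)$ stay within $2\epsilon/\sqrt m$ of $\bar y(k)$ up to layer $L-1$. By (ii) and Lemma \ref{lem:couple}, at most $C\epsilon m+C\epsilon^{-2}\log^2m\le C\epsilon m$ coordinates are not good. The index $\rho_k(l)$ minimizes $(0,y_1(k),\dots,y_l(k))$, and likewise for $\rho_k^0(l)$. So for good $k$ and $l<L$,
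\begin{equation}\label{eq:move}
|\rho_k(l)-\rho^0_k(l)|\le2Nw_{k,l}.
\end{equation}
Moreover, if either pass clips a good $k$ at some $l<L$, then every dyadic cell containing $l$ is $4\epsilon$-low for $\sqrt m\,\bar y(k)$.

\emph{Step 2: the top layer.} Let $\|V\|_F\le1$. With $h$ and $\dot h$ taken at layer $L-1$,
\begin{align*}
(\cJ-\cJ^0)V={}&B(D_\tp-D_\tp^0)(V_\tp h+W_\tp\dot h)+BD^0_\tp\big(V_\tp(h-h^0)+U_\tp\dot h\big)\\
&+BD^0_\tp W^0_\tp(\dot h-\dot h^0).
\end{align*}
The matrix $D_\tp-D^0_\tp$ has at most $C\epsilon m$ nonzero entries, and $d\le\epsilon m$. So the first term is $\ls\sqrt{\epsilon m/d}$, by Lemma \ref{lem:rows} for $B^T$. The second term is at most $C\epsilon\sqrt{m/d}$. It remains to prove that $|\ip{\gamma_{L-1}}{\dot h_{L-1}-\dot h^0_{L-1}}|\ls\sqrt\epsilon$ for every unit $u$.

\emph{Step 3: an identity.} For $a\ge1$, define
\[
e_a(k)=\sum_{l=1}^{L-1}\big(\mathbf 1\{\rho_k(l)<a\}-\mathbf 1\{\rho_k^0(l)<a\}\big)\gamma_l(k),\qquad\mathcal E=\sum_{a=1}^N\ip{e_a}{z_a-z_{a-1}} .
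\]
Then $e_a=0$ for $a\ge L$. By \eqref{eq:q}, $q_a+e_a=\sum_{l=a}^{L-1}D_{[a,l]}\gamma_l$. Since $\dot h_l=\sum_{a\le l}D_{[a,l]}(z_a-z_{a-1})$, we get
\[
\sum_{l=1}^{L-1}\ip{\gamma_l}{\dot h_l}=\sum_{a=1}^{L-1}\ip{q_a}{z_a-z_{a-1}}+\mathcal E .
\]
The terms with $l\le L-2$ on the left cancel the terms $\ip{q_a}{\tau W^0_a\dot h_{a-1}}$ on the right. Subtracting the same identity for the initial pass leaves
\[
\ip{\gamma_{L-1}}{\dot h_{L-1}-\dot h_{L-1}^0}=\sum_{a=1}^{L-1}\tau\ip{q_a}{V_a(h_{a-1}-h^0_{a-1})+U_a\dot h_{a-1}}+\mathcal E .
\]
The sum is at most $C\epsilon$ in absolute value, by (i). We must show that $|\mathcal E|\ls\sqrt\epsilon$.

\emph{Step 4: decomposition by scale.} We sum as in Young's integral \cite{young}, on a randomly shifted grid. Let $\theta$ be uniform on $[N]$. For $0\le j\le Q$, let $r_j=2^{Q-j}$ and $\mathcal G_j=\theta+r_j\mathbb Z$. For $a\in[N]$, let $t_j(a)$ be the least point of $\mathcal G_j$ that is at least $a$, and let $t_{-1}(a)=\theta+N$. Then
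\[
e_a=\sum_{j=0}^Q\big(e_{t_j(a)}-e_{t_{j-1}(a)}\big).
\]
For $t\in\mathcal G_j$, the $j$th summand is constant on $(t-r_j,t]\cap[N]$, and there it equals $0$ or $e_t-e_{t+r_j}$.

Call the sets $[t,t+r_j)$ with $t\in\mathcal G_j$ \emph{windows}. For $t\in\mathcal G_j\cap[L-1]$, let
\[
H_{k,t}=\{l\in[L-1]:\rho_k(l)\in[t,t+r_j)\},
\]
and define $H^0_{k,t}$ from $\rho^0_k$ in the same way. Since $\rho_k$ is nondecreasing, the sets $H_{k,t}$ are disjoint intervals for each $k$, and so are the sets $H^0_{k,t}$. Furthermore,
\begin{equation}\label{eq:de}
e_{t+r_j}(k)-e_t(k)=\sum_{l\in H_{k,t}}\gamma_l(k)-\sum_{l\in H^0_{k,t}}\gamma_l(k).
\end{equation}
This vanishes unless $(k,t)$ is \emph{active}, meaning that one of the passes clips $k$ in $[t,t+r_j)\cap[L-1]$. Let $\cS_j$ consist of the pairs $(k,(t-r_j,t]\cap[N])$ with $(k,t)$ active. By Cauchy--Schwarz, for every $\theta$,
\begin{equation}\label{eq:young}
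|\mathcal E|\le\sum_{j=0}^Q\sqrt{P_j\,z[\cS_j]},\qquad P_j=\sum_{t\in\mathcal G_j\cap[L-1]}\|e_{t+r_j}-e_t\|^2 .
\end{equation}

\emph{Step 5: coarse scales.} Let $j\le j_1$. A dyadic cell of level $j$ meets at most two windows. So Step 1 and \eqref{eq:lowcount} give $\vol(\cS_j)\ls\epsilon+2^{-j/2}$. Lemma \ref{lem:tangent} then gives $z[\cS_j]\ls\epsilon+2^{-j/2}$ for every $\theta$.

Let $\Omega_l$ be the set of $k$ for which $\rho_k(l)$ and $\rho^0_k(l)$ lie in different windows. In \eqref{eq:de}, only $H_{k,t}\setminus H^0_{k,t}$ and $H^0_{k,t}\setminus H_{k,t}$ matter. Each of these sets consists of at most two intervals. Each of the two families forms a packing of volume at most $\sum_l|\Omega_l|/(mN)$. Treating $l=L-1$ separately, Lemma \ref{lem:back} gives
\[
P_j\ls\frac1{mN}\sum_{l=1}^{L-1}|\Omega_l|+\frac{|\Omega_{L-1}|}m+\frac dm .
\]
For good $k$, by \eqref{eq:move},
\[
\Pp_\theta(k\in\Omega_l)=\min\{1,|\rho_k(l)-\rho_k^0(l)|/r_j\}\le\sqrt{2^{j+1}w_{k,l}} .
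\]
With \eqref{eq:w}, this yields $\E_\theta P_j\ls\min\{1,\epsilon2^{j/2}\}$. Therefore
\[
\E_\theta\sqrt{P_j\,z[\cS_j]}\ls\sqrt{\min\{1,\epsilon2^{j/2}\}\,(\epsilon+2^{-j/2})}\le\sqrt{2\epsilon}.
\]
There are $O(\log m)$ such levels.

\emph{Step 6: fine scales.} Let $j>j_1$, and note that $j_1\ge K_0$. Both masks are $K_0$-thin, so there are at most $4m2^{j-j/20}$ active pairs. Each contributes at most $Cj2^{-j}$, and so $z[\cS_j]\le Cmj2^{-j/20}$.

For at most $2^j$ disjoint intervals $H$, concavity gives $\sum_H\psi(H)^2\le Cj$. Thus \eqref{eq:de} and $\|\zeta_H\|\le C\psi(H)$ give $P_j\le Cmj$. The fine levels contribute at most $\sum_{j>j_1}Cmj2^{-j/40}\le1/m$ to \eqref{eq:young}. Averaging \eqref{eq:young} over $\theta$ now gives $|\mathcal E|\ls\sqrt\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jacobian}]
We have $\cJ_iV=BD_\tp(V_\tp h_{L-1}+W_\tp\dot h_{L-1})$, so Lemma \ref{lem:tangent} gives the first bound. Now integrate the first two bounds of that lemma along the segment from $W^0$ to $W$. This shows that $\|h_l-h_l^0\|$, $\osc_{(0,N]}(y-y^0)$ and $\|g_\tp-g_\tp^0\|$ are all at most $C\omega$. Take $\epsilon=\omega^{2/3}$. Condition (i) holds. Since $y_0=y_0^0$, the number of exceptional coordinates in (ii) is at most $C\omega^2m/\epsilon^2=C\epsilon m$. Apply Proposition \ref{prop:close} to each $x_i$.
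\end{proof}

\section{Gradient Lower Bound}\label{app:lower}

In this appendix, all quantities are taken at initialization and the hypotheses of Theorem \ref{thm:main} hold. Write $v_i=h_{i,L-1}$ and $\Sigma_{ii'}=\ip{v_i}{v_{i'}}/(\|v_i\|\|v_{i'}\|)$.

\begin{lemma}\label{lem:sep}
W.h.p., $1/2\le\|v_i\|\le C$ for all $i$, and $0\le\Sigma_{ii'}\le1-c\delta^2$ for all $i\ne i'$.
\end{lemma}

\begin{proof}
The bounds on the norms follow from Lemma \ref{lem:couple}. Fix $i\neq i'$ and let $\Delta=\|x_i-x_{i'}\|$. Given $A$, consider the three martingales
\[
Z_l=\sqrt m\,(y_{i,l}-y_{i,0}),\qquad Z'_l=\sqrt m\,(y_{i',l}-y_{i',0}),\qquad(Z_l-Z'_l)/\Delta .
\]
Each is as in Lemma \ref{lem:mart}. Each has total variance at most $C$, because $h_0\mapsto h_l$ is $C$-Lipschitz. So there is a constant $H=H(\beta)$ with the following property. For any set $S$ of coordinates determined by $A$, with probability at least $1-3e^{-|S|}$ on our standing events, all three martingales stay in $[-H,H]$ in at least $|S|/4$ coordinates of $S$.

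Let $a_k$ be the $k$th row of $\sqrt m A$, and choose
\[
S=\big\{k:\ \ip{a_k}{x_i-x_{i'}}/\Delta\in[2H,3H],\ \ \ip{a_k}{x_i+x_{i'}}\ge10H\big\}.
\]
The two Gaussians in this definition are independent. Assumption \ref{as:data} gives $\|x_i+x_{i'}\|\ge\sqrt2$. Hence $\Pp(k\in S)\ge c$, and $|S|\ge cm$ w.h.p.

For $k\in S$, both $h_{i,0}(k)$ and $h_{i',0}(k)$ are at least $2H/\sqrt m$, and they differ by at least $2H\Delta/\sqrt m$. If the three martingales stay in $[-H,H]$ in this coordinate, then it is never clipped, and $|v_i(k)-v_{i'}(k)|\ge H\Delta/\sqrt m$. Thus $\|v_i-v_{i'}\|\ge c\delta$.

By Lemma \ref{lem:couple}, the two norms differ by at most $C\log m/\sqrt m$. The width condition makes this less than half of $\|v_i-v_{i'}\|$. The identity
\[
\|v_i-v_{i'}\|^2=(\|v_i\|-\|v_{i'}\|)^2+2\|v_i\|\|v_{i'}\|(1-\Sigma_{ii'})
\]
gives the upper bound on $\Sigma_{ii'}$. The lower bound holds because both vectors are nonnegative.
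\end{proof}

\begin{lemma}\label{lem:gram}
Let $\lambda=\delta/\sqrt{\log n}$. W.h.p., $\cJ(W^0)\cJ(W^0)^T\succeq c(\lambda m/d)\,\Id$.
\end{lemma}

\begin{proof}
Condition on the $v_i$. Let $w_k$ be the $k$th row of $W_\tp^0$ and $b_k$ the $k$th column of $B$. Keeping only the top layer gives
\[
\cJ\cJ^T\succeq\sum_kG_k\otimes b_kb_k^T\,\mathbf 1\{\|b_k\|\le2\},\qquad(G_k)_{ii'}=\ip{v_i}{v_{i'}}\,\mathbf 1\{\ip{w_k}{v_i}\ge0,\ \ip{w_k}{v_{i'}}\ge0\}.
\]
We have $\E(G_k)_{ii'}=\|v_i\|\|v_{i'}\|\,\mathcal K(\Sigma_{ii'})$, where
\[
\mathcal K(s)=\frac s4+\frac{s\arcsin s}{2\pi}=\frac s4+\sum_{r\ge1}\alpha_rs^{2r},\qquad\alpha_r\ge cr^{-3/2}.
\]
All entrywise powers of $\Sigma$ are positive semidefinite. For $r\ge C\delta^{-2}\log n$, the off-diagonal entries of the $2r$th power are at most $1/(2n)$ by Lemma \ref{lem:sep}, so that power is $\succeq\Id/2$. Summing over these $r$ gives $\E G_k\succeq c\lambda\Id$.

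Since $\E\|b_k\|^2=1$ and $\E\|b_k\|^4\le3$, rotation invariance gives $\E[b_kb_k^T\mathbf 1\{\|b_k\|\le2\}]\succeq\Id/(4d)$.

The matrix Chernoff bound \cite{tropp} concerns a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$, whose mean is $\succeq\mu\Id$. It states that the sum is $\succeq\frac\mu2\Id$ outside an event of probability $re^{-\mu/(8R)}$. Here $r=nd$, $R=Cn$ and $\mu=c\lambda m/d$. The width condition gives $\mu/R\ge\log^2m$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:lower}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r_t=f(W^t)-y^*$ and $G_t=\cJ(W^t)^Tr_t$. The vectors $h^0_{i,\tp}$ have norm at most $C$ and are independent of $B$. So $\|r_0\|\le R_0:=C\sqrt n\log m$ w.h.p.

Let $\sigma^2=c\lambda m/d$ be the bound in Lemma \ref{lem:gram}, and set $\omega=3R_0/\sigma$. Then $\omega^2=Cnd\log^2m/(\lambda m)$. By Theorem \ref{thm:jacobian}, on $\Ball(\omega)$ we have
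\begin{equation}\label{eq:ball}
\|\cJ(W)\|\le\Lambda:=C\sqrt{nm/d},\qquad\|\cJ(W)-\cJ(W^0)\|\le\sigma/10,
\end{equation}
provided that $\omega^2\le c(\lambda/n)^3(\log m)^{-\kappa'}$ for a suitable absolute $\kappa'$. This requirement reads $m\ge Cd(n/\lambda)^4\log^{\kappa'+2}m$. It follows from the width condition with $\kappa=\kappa'+4$.

Let $\eta\le1/(2\Lambda^2)$. We prove by induction that
\begin{equation}\label{eq:length}
\sum_{s<t}\eta\|G_s\|_F\le\frac3\sigma\big(\|r_0\|-\|r_t\|\big).
\end{equation}
Suppose that this holds at $t$. If $r_t=0$, the iteration is stationary, so assume that $r_t\neq0$. We have $\eta\|G_t\|_F\le\|r_t\|/(2\Lambda)\le3\|r_t\|/\sigma$. Hence the whole segment from $W^t$ to $W^{t+1}$ lies in $\Ball(\omega)$.

Let $\bar\cJ$ be the average of $\cJ$ over this segment, so that $r_{t+1}=r_t-\eta\bar\cJ G_t$. By \eqref{eq:ball}, $\|G_t\|_F\ge0.9\sigma\|r_t\|$ and $\|\bar\cJ-\cJ(W^t)\|\le\sigma/5$. Therefore
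\[
\ip{r_t}{\bar\cJ G_t}\ge\|G_t\|_F^2-\tfrac\sigma5\|r_t\|\|G_t\|_F\ge\tfrac34\|G_t\|_F^2,
\]
and
\begin{equation}\label{eq:descent}
\|r_{t+1}\|^2\le\|r_t\|^2-\tfrac32\eta\|G_t\|_F^2+\eta^2\Lambda^2\|G_t\|_F^2\le\|r_t\|^2-\eta\|G_t\|_F^2 .
\end{equation}
It follows that $\|r_t\|-\|r_{t+1}\|\ge\eta\|G_t\|_F^2/(2\|r_t\|)\ge\sigma\eta\|G_t\|_F/3$. This proves \eqref{eq:length} at $t+1$.

By \eqref{eq:descent}, $F(W^{t+1})\le(1-0.81\eta\sigma^2)F(W^t)$, which is the stated rate. By \eqref{eq:length}, the trajectory has finite length. It therefore converges, and its limit has zero loss.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Compare the initial passes of $x_{2i}$ and $x_{2i-1}$. Their hidden states differ by at most $C\delta$, by the Lipschitz bound. Use Gaussian tails for $A$ and $W^0_\tp$, and Lemma \ref{lem:mart} for the residual blocks. These show that w.h.p.\ their driving paths and top pre-activations differ by at most $C\delta\log m/\sqrt m$ in every coordinate. Proposition \ref{prop:close} with $\epsilon=C\delta\log m$ gives
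\[
\|\cJ_{2i}(W^0)-\cJ_{2i-1}(W^0)\|\ls\sqrt{\delta m/d}.
\]
The width condition supplies the lower bound required of $\epsilon$. If $\epsilon>1$, the display follows instead from the first bound of Theorem \ref{thm:jacobian}. The randomness of $B$ also gives $|\ip u{f_{2i}(W^0)-f_{2i-1}(W^0)}|\le C\delta\log m$ w.h.p.

Now apply Hoeffding's inequality in Hilbert space to the signs $s_i$. W.h.p.,
\[
\|\cJ(W^0)^Ty^*\|_F\ls\sqrt{n\delta m/d},\qquad|\ip{y^*}{f(W^0)}|\ls\delta\sqrt n .
\]
Since $\|y^*\|=\sqrt n$ and $\sigma^2\le C\delta m/d$, the first bound extends to all of $\Ball(\omega)$ by \eqref{eq:ball}. By Cauchy--Schwarz and \eqref{eq:descent},
\[
\|W^t-W^0\|_F^2\le t\eta\|r_0\|^2\ls td/m .
\]
Integrating along the segment from $W^0$ to $W^t$ gives $|\ip{y^*}{f(W^t)}|\ls\sqrt{n\delta t}$ for $t\ge1$.

If $F(W^t)\le n/8$, then $\|r_t\|\le\sqrt n/2$, and so $\ip{y^*}{f(W^t)}\ge n/2$. Hence $n/\delta\ls t$.
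\end{proof}

\begin{thebibliography}{99}\small
\bibitem{als} Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. arXiv:1811.03962.
\bibitem{barboni} R. Barboni, G. Peyr\'e and F.-X. Vialard. On global convergence of ResNets: from finite to infinite width using linear parameterization. arXiv:2112.05531.
\bibitem{bayer} C. Bayer, P. K. Friz and N. Tapia. Stability of deep neural networks via discrete rough paths. arXiv:2201.07566.
\bibitem{becchetti} L. Becchetti, M. Russo and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.
\bibitem{chaintron} L.-P. Chaintron, L. Chizat and J. Maass. ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit. arXiv:2603.18168.
\bibitem{cont} R. Cont, A. Rossier and R. Xu. Convergence and implicit regularization properties of gradient descent for deep residual networks. arXiv:2204.07261.
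\bibitem{du} S. S. Du, J. D. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds global minima of deep neural networks. arXiv:1811.03804.
\bibitem{frei} S. Frei, Y. Cao and Q. Gu. Algorithm-dependent generalization bounds for overparameterized deep residual networks. NeurIPS, 2019.
\bibitem{gassiat} P. Gassiat. Non-uniqueness for reflected rough differential equations. arXiv:2001.11914.
\bibitem{gulcu} T. C. Gulcu. Stronger convergence results for deep residual networks: network width scales linearly with training data size. arXiv:1911.04351.
\bibitem{he} K. He, X. Zhang, S. Ren and J. Sun. Deep residual learning for image recognition. CVPR, 2016.
\bibitem{lyons} T. Lyons. Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana} 14, 1998.
\bibitem{marion} P. Marion, Y.-H. Wu, M. E. Sander and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. arXiv:2309.01213.
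\bibitem{nguyen} Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.
\bibitem{oymak} S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
\bibitem{sznitman} A.-S. Sznitman. Topics in propagation of chaos. Lecture Notes in Mathematics 1464, Springer, 1991.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{young} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 1936.
\bibitem{zhang} H. Zhang, D. Yu, M. Yi, W. Chen and T.-Y. Liu. Stabilize deep ResNet with a sharp scaling factor $\tau$. arXiv:1903.07120.
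\bibitem{zhanghayou} R. Zhang and S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729.
\bibitem{zougu} D. Zou and Q. Gu. An improved analysis of training over-parameterized deep neural networks. NeurIPS, 2019.
\end{thebibliography}

\end{document}
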